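\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Comparison Proof of Inclusion and Stability\\
for an Interval Predictor with Parametric Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interval predictor of Leurent, Efimov, Ra\"issi and Perruquetti is
revisited. It applies to polytopic linear parameter-varying systems with a
Metzler nominal matrix and known bounds on the input and the initial state.
Their theorem states that the predictor encloses the state, and that it is
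input-to-state stable if certain linear matrix inequalities are feasible. A
short proof of the whole theorem is given. One elementary comparison lemma
places the state inside the predicted interval, and that interval inside a box
whose radius obeys a linear equation. One substitution turns the matrix
inequalities into Lyapunov's inequality for this equation. As a by-product,
feasibility of the inequalities and input-to-state stability of the predictor
are both shown to be equivalent to a single matrix being Hurwitz.
\end{abstract}

\section{Introduction}

An interval predictor computes lower and upper bounds on the future state of an
uncertain system. It receives no measurements, so no output injection is
available to keep the bounds from diverging. For polytopic Linear
Parameter-Varying (LPV) systems with a Metzler nominal matrix, Leurent, Efimov,
Ra\"issi and Perruquetti \cite[Theorem~1]{LERP19} proposed a piecewise linear
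predictor. They showed that it encloses the state, and that it is
input-to-state stable (ISS) whenever a system of linear matrix inequalities
(LMIs) is feasible.

Their proof uses a different method for each claim. For the inclusion, the
estimation errors are written as cooperative systems whose inputs are
nonnegative as long as the inclusion itself holds, and this loop is closed by a
reference to \cite{Smith95}. For stability, a piecewise quadratic function of
the kind introduced in \cite{EA19} is differentiated along the nonlinear
dynamics, and the Lyapunov theorem for ISS is applied. The computation is
written out in \cite{LEM20}. We know of no other proof of the theorem.

The aim of this note is to obtain both claims from the same comparison. With
$\underline{x},\overline{x}$ the predicted bounds, we show that
\begin{equation}
-r\le\underline{x}\le x\le\overline{x}\le r,\label{eq:chain}
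\end{equation}
where $r$ solves a \emph{linear} equation with an explicit $n\times n$ matrix
$M$. The LMIs play no part in \eqref{eq:chain}. They enter only at the end:
restricted to a subspace of dimension $n$, they read $M^{\top}H+HM\prec0$ with
$H\succ0$. No nonlinear Lyapunov function, ISS theorem or result on monotone
flows is needed. The proof rests on variation of constants, Gronwall's
inequality and Lyapunov's criterion for a constant matrix.

The comparison technique is not new. Our lemma is a special case of the
M\"uller--Kamke principle \cite{Smith95,AS03}. Reversing the sign of the lower
bound amounts to using the southeast order of mixed-monotone embeddings, see
\emph{e.g.} \cite{AC20}. Linear equations for the radius of an interval
estimate appear, for time-invariant plants, in \cite{BA18}. The closest
stability results are those that deduce the stability of a positive Lur'e
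system from that of a linear majorant \cite{GLR19,DGT23,PG24}. None of these
results is invoked in the proof. What is added here is the observation that the
predictor of \cite{LERP19} is linear on symmetric intervals, and that its LMIs
contain the Lyapunov inequality of this linear system.

The proof consists of Lemma~\ref{lem:comp} and the three steps in
Section~\ref{sec:main}. Section~\ref{sec:exact}, on which the proof does not
depend, shows that the reduction to $M$ loses nothing.

\section{Preliminaries}

Inequalities, maxima, minima and the absolute value $|\cdot|$ act on vectors
and matrices entry by entry. We put $a^{+}=\max\{a,0\}$ and $a^{-}=(-a)^{+}$,
so that $a=a^{+}-a^{-}$ and $|a|=a^{+}+a^{-}$. The column obtained by stacking
$a$ and $b$ is written $(a,b)$. The symbols $\prec,\preceq,\succ$ refer to
definiteness of symmetric matrices. The Euclidean norm and the matrix norm it
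induces are both written $\|\cdot\|$, and $\|u\|_{[0,t]}$ is the essential
supremum of $\|u(s)\|$ on $[0,t]$. Solutions are locally absolutely continuous,
and relations involving derivatives hold almost everywhere.

A system with state $X$ and input $u$ is ISS if there are
$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that
$\|X(t)\|\le\beta(\|X(0)\|,t)+\gamma(\|u\|_{[0,t]})$ for all $t\ge0$, all
initial states and all essentially bounded inputs. Recall Lyapunov's criterion:
if $M^{\top}H+HM\prec0$ for some $H\succ0$, then $M$ is Hurwitz, that is,
$\|e^{Mt}\|\le ke^{-\alpha t}$ for some $k,\alpha>0$ and all $t\ge0$.

\subsection{Nonnegative systems}

A square matrix $\A$ is Metzler if $\A+cI\ge0$ for some $c\in\R$. In that case
$e^{\A t}=e^{-ct}e^{(\A+cI)t}\ge0$ for $t\ge0$.

\begin{lem}\label{lem:comp}
Let $F(y)=\A y+Dy^{+}$, with $\A$ Metzler and $D\ge0$. If $u,v$ are locally
absolutely continuous on $[0,\infty)$ and
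\[
u(0)\le v(0),\qquad\dot u-F(u)\le\dot v-F(v),
\]
then $u(t)\le v(t)$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $h=u-v$. Since $u^{+}-v^{+}\le h^{+}$, we have $\dot h-\A h\le Dh^{+}$, and
variation of constants gives
\[
h(t)\le\int_{0}^{t}e^{\A(t-s)}Dh^{+}(s)\,ds.
\]
The right-hand side is nonnegative, so it also bounds $h^{+}(t)$. Hence
$\|h^{+}(t)\|\le c_{T}\int_{0}^{t}\|h^{+}(s)\|\,ds$ on each interval $[0,T]$,
for some constant $c_{T}$. By Gronwall's inequality, $h^{+}=0$.
\end{proof}

\section{Problem statement}

The plant is
\begin{equation}
\dot x(t)=A(\theta(t))x(t)+Bd(t),\quad t\ge0,\label{eq:plant}
\end{equation}
with state $x(t)\in\R^{n}$, input $d(t)\in\R^{m}$ and an unknown scheduling
signal $\theta(t)$ that takes values in a known set $\Pi$. The signals $d$ and
$\theta$ are Lebesgue measurable, the map $A:\Pi\to\R^{n\times n}$ is
continuous, and $B\in\R^{n\times m}$.

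\begin{assumption}\label{ass:1}
Vectors $\underline{x}_{0},\overline{x}_{0}$ with
$\underline{x}_{0}\le x(0)\le\overline{x}_{0}$ are given.
\end{assumption}

\begin{assumption}\label{ass:2}
Measurable, essentially bounded signals $\underline{d},\overline{d}$ with
$\underline{d}\le d\le\overline{d}$ are given.
\end{assumption}

In \cite{LERP19} the trajectory $x$ is also assumed to be bounded. This will
not be needed.

\subsection{The goal}

We have to show that the predictor of \cite{LERP19}, recalled in
\eqref{eq:pred} below, satisfies
\begin{equation}
\underline{x}(t)\le x(t)\le\overline{x}(t)\quad\text{for all }t\ge0,
\label{eq:goal}
\end{equation}
and that it is ISS under the LMIs of that paper. In the second claim the
predictor is regarded as a system on all of $\R^{2n}$, so neither
$\underline{x}_{0}\le\overline{x}_{0}$ nor $\underline{d}\le\overline{d}$ is
required.

\subsection{A motivation example}

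\begin{example*}[motivating]
The scalar plant studied in \cite{LERP19} is $\dot x=-\theta x+d$, with
$\theta\in[0.5,1.5]$, $|d|\le0.1$ and $x(0)\in[1,1.1]$. Its predictor is
\[
\dot{\underline{x}}=-1.5\,\underline{x}-\underline{x}^{-}-0.1,\qquad
\dot{\overline{x}}=-1.5\,\overline{x}+\overline{x}^{+}+0.1.
\]
Thus $-\underline{x}$ and $\overline{x}$ solve one and the same equation,
$\dot s=-1.5s+s^{+}+0.1$. This equation preserves order, and it is linear for
$s\ge0$. The proof below uses the same two features in dimension $n$.
\end{example*}

\section{Interval predictor analysis}\label{sec:main}

The structural hypothesis of \cite{LERP19} is the following.

\begin{assumption}\label{ass:3}
For a Metzler matrix $A_{0}$ and matrices $\Delta A_{1},\dots,\Delta A_{N}$ in
$\R^{n\times n}$, and for every $\theta\in\Pi$,
\[
A(\theta)=A_{0}+\sum_{i=1}^{N}\lambda_{i}(\theta)\Delta A_{i},\qquad
\lambda_{i}(\theta)\in[0,1],\qquad\sum_{i=1}^{N}\lambda_{i}(\theta)=1.
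\]
\end{assumption}

With $\Delta A_{+}=\sum_{i}\Delta A_{i}^{+}$ and
$\Delta A_{-}=\sum_{i}\Delta A_{i}^{-}$, the predictor is
\begin{equation}
\begin{aligned}
\dot{\underline{x}}&=A_{0}\underline{x}-\Delta A_{+}\underline{x}^{-}
-\Delta A_{-}\overline{x}^{+}+B^{+}\underline{d}-B^{-}\overline{d},
&\underline{x}(0)&=\underline{x}_{0},\\
\dot{\overline{x}}&=A_{0}\overline{x}+\Delta A_{+}\overline{x}^{+}
+\Delta A_{-}\underline{x}^{-}+B^{+}\overline{d}-B^{-}\underline{d},
&\overline{x}(0)&=\overline{x}_{0}.
\end{aligned}\label{eq:pred}
\end{equation}
The right-hand sides of \eqref{eq:plant} and \eqref{eq:pred} are globally
Lipschitz in the state, so solutions are unique and exist for all $t\ge0$. Set
\[
\A=\begin{bmatrix}A_{0}&0\\0&A_{0}\end{bmatrix},\qquad
R_{+}=\begin{bmatrix}0&-\Delta A_{-}\\0&\Delta A_{+}\end{bmatrix},\qquad
R_{-}=\begin{bmatrix}\Delta A_{+}&0\\-\Delta A_{-}&0\end{bmatrix}.
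\]

\begin{thm}[{\cite[Theorem~1]{LERP19}}]\label{thm:main}
Under Assumptions \ref{ass:1}--\ref{ass:3}, the solutions of \eqref{eq:plant}
and \eqref{eq:pred} satisfy \eqref{eq:goal}. Suppose moreover that diagonal
matrices
$P,Q,Q_{+},Q_{-},Z_{+},Z_{-},\Psi_{+},\Psi_{-},\Psi,\Gamma\in\R^{2n\times2n}$
satisfy
\begin{equation}
\begin{gathered}
P+\min\{Z_{+},Z_{-}\}\succ0,\qquad\Upsilon\preceq0,\qquad\Gamma\succ0,\\
Q+\min\{Q_{+},Q_{-}\}+2\min\{\Psi_{+},\Psi_{-}\}\succ0,
\end{gathered}\label{eq:lmi}
\end{equation}
where $\Upsilon$ is the symmetric matrix
\[
\Upsilon=\begin{bmatrix}
\A^{\top}P+P\A+Q&\A^{\top}Z_{+}+PR_{+}+\Psi_{+}
&\A^{\top}Z_{-}+PR_{-}+\Psi_{-}&P\\
\star&Z_{+}R_{+}+R_{+}^{\top}Z_{+}+Q_{+}
&Z_{+}R_{-}+R_{+}^{\top}Z_{-}+\Psi&Z_{+}\\
\star&\star&Z_{-}R_{-}+R_{-}^{\top}Z_{-}+Q_{-}&Z_{-}\\
\star&\star&\star&-\Gamma
\end{bmatrix}.
\]
Then \eqref{eq:pred} is ISS with respect to $(\underline{d},\overline{d})$.
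\end{thm}

The matrix announced in the introduction is
\[
M=A_{0}+\Delta A_{+}+\Delta A_{-}=A_{0}+\sum_{i=1}^{N}|\Delta A_{i}|.
\]
It is convenient to read the definition of $\Upsilon$ as a quadratic form: for
$\xi=(X,U,W,\delta)$ with arbitrary $X,U,W,\delta\in\R^{2n}$,
\begin{equation}
\begin{aligned}
\xi^{\top}\Upsilon\xi={}&2(PX+Z_{+}U+Z_{-}W)^{\top}
(\A X+R_{+}U+R_{-}W+\delta)\\
&+X^{\top}QX+U^{\top}Q_{+}U+W^{\top}Q_{-}W\\
&+2X^{\top}\Psi_{+}U+2X^{\top}\Psi_{-}W+2U^{\top}\Psi W
-\delta^{\top}\Gamma\delta.
\end{aligned}\label{eq:form}
\end{equation}

\begin{proof}
In the variable $y=(-\underline{x},\overline{x})$ the predictor is
$\dot y-F(y)=w$, where $F(y)=\A y+Dy^{+}$ and
\[
D=\begin{bmatrix}\Delta A_{+}&\Delta A_{-}\\
\Delta A_{-}&\Delta A_{+}\end{bmatrix}\ge0,\qquad
w=\begin{bmatrix}B^{-}\overline{d}-B^{+}\underline{d}\\
B^{+}\overline{d}-B^{-}\underline{d}\end{bmatrix}.
\]

\emph{First, compare $y$ with $z=(-x,x)$.} The matrix $E=A(\theta)-A_{0}$
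satisfies $-\Delta A_{-}\le E\le\Delta A_{+}$, so for every $a\in\R^{n}$
\[
Ea=Ea^{+}-Ea^{-}\le\Delta A_{+}a^{+}+\Delta A_{-}(-a)^{+}.
\]
Taking $a=-x$ and $a=x$ gives $\dot z-F(z)\le(-Bd,Bd)\le w$, where the last
inequality follows from $B=B^{+}-B^{-}$ and Assumption~\ref{ass:2}. Since
$z(0)\le y(0)$, Lemma~\ref{lem:comp} yields $z\le y$. This is \eqref{eq:goal}.

\emph{Second, compare $\pm y$ with $\rho=(r,r)$.} Let the initial state and the
inputs of \eqref{eq:pred} now be arbitrary, put
$\hat d=\max\{|\underline{d}|,|\overline{d}|\}$, and define $r$ by
\begin{equation}
\dot r=Mr+|B|\hat d,\qquad
r(0)=\max\{|\underline{x}_{0}|,|\overline{x}_{0}|\}.\label{eq:r}
\end{equation}
As $M$ is Metzler, $r\ge0$. Hence $F(\rho)=(Mr,Mr)$ and
$\dot\rho-F(\rho)=(|B|\hat d,|B|\hat d)\ge|w|$. On the other hand,
\[
\dot y-F(y)=w\le|w|,\qquad-\dot y-F(-y)=-w-D|y|\le|w|.
\]
Lemma~\ref{lem:comp} yields $\pm y\le\rho$. If $M$ is Hurwitz, with
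$\|e^{Mt}\|\le ke^{-\alpha t}$, then solving \eqref{eq:r} gives the ISS
estimate
\begin{equation}
\|y(t)\|\le\sqrt2\,\|r(t)\|\le\sqrt2\,k\Bigl(e^{-\alpha t}\|y(0)\|
+\alpha^{-1}\bigl\|\,|B|\,\bigr\|\,
\|(\underline{d},\overline{d})\|_{[0,t]}\Bigr).\label{eq:iss}
\end{equation}

\emph{Third, the LMIs make $M$ Hurwitz.} For any $v\in\R^{n}$, substitute
\[
X=(-v,v),\qquad U=(0,v),\qquad W=(-v,0),\qquad\delta=0
\]
in \eqref{eq:form}. Then $\A X+R_{+}U+R_{-}W=(-Mv,Mv)$ and $U^{\top}\Psi W=0$,
so
\[
0\ge\xi^{\top}\Upsilon\xi=2v^{\top}HMv+v^{\top}Gv,
\]
where, with $[\cdot]_{1}$ and $[\cdot]_{2}$ the upper and lower $n\times n$
diagonal blocks,
\[
H=[P+Z_{-}]_{1}+[P+Z_{+}]_{2},\qquad
G=[Q+Q_{-}+2\Psi_{-}]_{1}+[Q+Q_{+}+2\Psi_{+}]_{2}.
\]
By \eqref{eq:lmi}, $H\succ0$ and $G\succ0$. Thus
$M^{\top}H+HM\preceq-G\prec0$, and $M$ is Hurwitz.
\end{proof}

\begin{rem}
The proof uses the signs of $\A$ and $R_{\pm}$, which are part of the statement
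of Theorem~\ref{thm:main}. The Lyapunov computation of \cite{LERP19} does not
use them, and so it extends to the predictors with added feedback studied in
\cite{LEM20}. We make no claim about that extension.
\end{rem}

\begin{example*}[motivating, continued]
Here $A_{0}=-1.5$, $\Delta A_{+}=1$ and $\Delta A_{-}=0$, so $M=-0.5$ and
$r(t)=0.2+0.9e^{-t/2}$. This function equals $\overline{x}(t)$, so the last
inequality in \eqref{eq:chain} is attained.
\end{example*}

\section{Exactness of the stability conditions}\label{sec:exact}

The third step tested an inequality of size $8n$ on a subspace of dimension $n$
only. We now show that no information was discarded. Two standard facts are
used, in this section only.
\begin{itemize}
\item[(a)] For a Metzler matrix $K$, the following are equivalent: $K$ is
Hurwitz; there is a vector $p$ with positive entries such that $Kp$ has
negative entries; there is a diagonal $\Lambda\succ0$ with
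$K^{\top}\Lambda+\Lambda K\prec0$ \cite{FR00,Rantzer15}.
\item[(b)] Finsler's lemma: if a symmetric matrix $T$ is negative definite on
the kernel of a matrix $L$, then $T-\kappa L^{\top}L\prec0$ for all
sufficiently large $\kappa$ \cite{BEFB94}.
\end{itemize}
The construction follows the known principle that diagonal certificates are
lossless for positive systems \cite{TL11,Rantzer15}.

\begin{thm}\label{thm:exact}
Let $A_{0}$ be Metzler and $\Delta A_{+},\Delta A_{-}\ge0$. The following are
equivalent:
\begin{itemize}
\item[(i)] the LMIs \eqref{eq:lmi} have a diagonal solution;
\item[(ii)] the predictor \eqref{eq:pred} is ISS;
\item[(iii)] $M=A_{0}+\Delta A_{+}+\Delta A_{-}$ is Hurwitz.
\end{itemize}
When they hold, \eqref{eq:lmi} has a diagonal solution with $Z_{+}=Z_{-}=0$.
\end{thm}

\begin{proof}
The second and third steps above prove (i)$\Rightarrow$(ii).

Assume (ii). For zero inputs and any $r_{0}\ge0$, the pair
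$\overline{x}=-\underline{x}=e^{Mt}r_{0}$ solves \eqref{eq:pred}, so it tends
to zero. Such vectors $r_{0}$ span $\R^{n}$, which gives (iii).

Assume (iii), and consider
\[
K=\begin{bmatrix}\A&R_{+}&R_{-}\\I&-I&0\\I&0&-I\end{bmatrix}.
\]
Let $J=\diag(-I_{n},I_{n})$. Conjugation by $\diag(J,J,J)$ replaces $R_{\pm}$
by $|R_{\pm}|$ and fixes the other blocks, so it turns $K$ into a Metzler
matrix $\tilde K$. Take $p$ as in (a) for $M$, and let $q=(p,p)$. Since
$|R_{+}|+|R_{-}|=D$, the vector
\[
\tilde K\bigl(q,(1+\sigma)q,(1+\sigma)q\bigr)
=\bigl((Mp,Mp)+\sigma Dq,\,-\sigma q,\,-\sigma q\bigr)
\]
has negative entries for small $\sigma>0$. By (a), $\tilde K$ has a diagonal
Lyapunov matrix $\Lambda=\diag(P,S_{+},S_{-})\succ0$. This matrix commutes with
$\diag(J,J,J)$, so $K^{\top}\Lambda+\Lambda K+\varepsilon I\prec0$ for some
$\varepsilon>0$. For $\kappa>0$, choose
\begin{gather*}
Z_{\pm}=0,\qquad Q=(\varepsilon-\kappa)I,\qquad Q_{\pm}=-\kappa I,\\
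\Psi_{\pm}=\Gamma=\kappa I,\qquad\Psi=S_{+}+S_{-}-\kappa I.
\end{gather*}
The three strict inequalities in \eqref{eq:lmi} become $P\succ0$,
$\kappa I\succ0$ and $\varepsilon I\succ0$. Formula \eqref{eq:form} becomes
\[
\xi^{\top}\Upsilon\xi=\xi^{\top}T\xi
-\kappa\bigl(\|X-U-W\|^{2}+\|\delta\|^{2}\bigr),
\]
where the symmetric matrix $T$ does not depend on $\kappa$:
\[
\xi^{\top}T\xi=2X^{\top}P(\A X+R_{+}U+R_{-}W+\delta)
+2U^{\top}(S_{+}+S_{-})W+\varepsilon\|X\|^{2}.
\]
On the subspace $X=U+W$, $\delta=0$, this form equals
$2\eta^{\top}\Lambda K\eta+\varepsilon\|X\|^{2}$ with $\eta=(X,U,W)$, so it is
negative definite there. By (b), $\Upsilon\prec0$ for large $\kappa$. This
proves (i) with $Z_{\pm}=0$.
\end{proof}

\begin{example*}[motivating, concluded]
The same scalar plant also satisfies Assumption~\ref{ass:3} with the midpoint
$A_{0}=-1$ and $\Delta A_{1}=-\Delta A_{2}=0.5$. Then $M=0$. For this choice
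the LMIs are infeasible and the predictor is not ISS, although the plant is.
\end{example*}

\section{Conclusion}

For polytopic LPV systems with a Metzler nominal matrix, the inclusion and
stability properties of the predictor of \cite{LERP19} have been derived from
one comparison lemma and one substitution in the LMIs. The predicted interval
stays in a symmetric box governed by the matrix
$A_{0}+\sum_{i}|\Delta A_{i}|$. The LMIs are feasible, and the predictor is
ISS, exactly when this matrix is Hurwitz.

\end{document}
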